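\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gD}{\mathcal{D}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gC}{\mathcal{C}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\Wass}{\mathrm{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Certified Wasserstein Distributionally Robust Optimization:\\
Lipschitz Networks Are Universal but Can Be Forced to Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

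\begin{document}
\maketitle

\begin{abstract}
Generalization guarantees for Wasserstein distributionally robust optimization (WDRO) involve a worst-case loss that is intractable for neural networks. Certified training replaces it by a computable upper bound, most often one based on the product of the spectral norms of the layers. We study the cost of this replacement.
We first prove that MaxMin networks whose layers all have spectral norm at most one approximate every $1$-Lipschitz map between Euclidean spaces, answering a question of Anil, Lucas and Grosse. On any binary training set, a network of polynomial size certifies the optimal WDRO value over all classifiers, up to arbitrarily small error.
We then prove that this success need not generalize. We construct a task in dimension $d$ that a polynomial-size ReLU network solves with constant Lipschitz constant. On this task, every network with at most $\exp(d^{1/3}/\ln d)$ neurons has certified test accuracy at most $1/2+o(1)$ at any constant radius, whatever its depth, weights and training data. For polynomial size, the same holds at every radius above $d^{-1/8+o(1)}$.
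The lower bound is unconditional. It also applies to semidefinite Lipschitz bounds, and to fixed linear and second-order cone relaxations of the WDRO dual for arbitrary models. Its main ingredient is a theorem that small relaxations of this kind cannot certify that a $K$-wise uniform distribution is far from uniform in Wasserstein distance.
\end{abstract}

\section{Introduction}

Adversarially trained networks often have a small robust loss on the training set and a much larger one on test data \citep{rice}. Wasserstein distributionally robust optimization (WDRO) is a natural framework in which to seek guarantees against this robust overfitting. Given the empirical distribution $\gD_n$, it solves
\begin{equation}
\label{eq:wdro}
\inf_{f}\ \sup_{\gD':\,\Wass_p(\gD_n,\gD')\le\varepsilon}\E_{\gD'}[L(f,z)].
\end{equation}
\citet{liu} enlarge this ambiguity set by a Kullback--Leibler ball. They prove that the resulting statistically robust (SR-WDRO) training loss bounds the test loss with high probability, once the sample is large enough.

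However, such a guarantee can be used only if the supremum is bounded from \emph{above}, and an attack bounds it from below. \citet{liu} note that both their primal and their dual problems are intractable, and they ask for better approximations. The most scalable sound approximation adds to the training loss $\varepsilon$ times a provable Lipschitz bound, such as the product of the spectral norms \citep{tsuzuku,cranko}. Two basic questions arise. Can networks certified in this way express the optimal robust classifier? And if a small robust network exists, does a small certified one exist?

We show that the answer is yes to the first question and no to the second. Both answers come from the kernel
\[
\ell^2\|x-x'\|^2-\|f(x)-f(x')\|^2 .
\]
It is nonnegative exactly when $f$ is $\ell$-Lipschitz. A certified network writes it as a sum of nonnegative kernels of constant rank, at most two per neuron. Conversely, a nonnegative factorization of the kernel can be turned into a network. On $n$ training points a factorization with $n$ terms always exists, while on the population the number of terms can be stretched-exponential in the dimension.

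Our contributions are the following.
\begin{itemize}
\item We prove that spectrally normalized MaxMin networks are universal approximators of $1$-Lipschitz maps, including vector-valued maps (Theorem~\ref{thm:universal}). One linear program and one linear system give a polynomial-size certified network that nearly solves (\ref{eq:wdro}) over all binary classifiers, for $p=1$ (Theorem~\ref{thm:exact}).
\item We prove that small convex certificates cannot separate a $K$-wise uniform distribution from the uniform one in Wasserstein distance (Theorem~\ref{thm:transport}).
\item We deduce a stretched-exponential gap between the sizes of robust and certifiably robust networks (Theorem~\ref{thm:barrier}). To our knowledge, this is the first superpolynomial size lower bound for certified Lipschitz networks of unrestricted depth on a task that small Lipschitz networks solve.
\item We conclude that certified training can be forced to overfit, and that neither a Kullback--Leibler budget nor any change of training algorithm prevents it (Corollary~\ref{cor:overfit}).
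\end{itemize}

\section{Related Works}

\textbf{Robust Overfitting and WDRO.}
Finite-sample guarantees for WDRO and its combinations with divergences appear in \citet{gao,liu,birrell}. For pointwise attacks, \citet{montasser} and \citet{hanneke} showed that VC classes can be learned robustly with a sample size linear in the VC dimension. These results concern the exact robust loss. \citet{li} showed that robust generalization can require exponentially large networks, but in their examples no small robust network exists. \citet{degwekar} used codes and cryptographic assumptions to make robust classification hard. Our task also uses a code, but it is easy to classify robustly and we make no complexity assumption.

\textbf{Lipschitz Networks and Certification.}
Computing the Lipschitz constant of a network is NP-hard \citep{virmaux}. Practical upper bounds use spectral norms or the semidefinite program LipSDP \citep{fazlyab}, which underlies many Lipschitz architectures \citep{revay,araujo,wangman}. \citet{anil} proved scalar universality of GroupSort networks under mixed-norm and $\infty$-norm constraints, and left the spectral norm case open; see also \citet{neumayer}. \citet{murari} proved density results for scalar $1$-Lipschitz residual networks. \citet{prach} observed that Lipschitz networks can fit image data robustly and still generalize poorly. Barriers for other certification methods were studied by \citet{salman} and \citet{wangibp}.

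\textbf{Extended Formulations.}
Our correspondence between networks and factorizations is modeled on the theorem of \citet{yannakakis}. \citet{hertrich} used extension complexity to bound the size of monotone and input-convex networks, and \citet{hrubes} related the nonnegative rank of shifted Hamming distance matrices to Boolean complexity. The unrolling in our universality proof adapts the implementation of quantum transducers by \citet{belovs}.
Lower bounds for linear and semidefinite relaxations of constraint satisfaction were proved by \citet{chan,lrs,kmr,brown}. The linear functional in our proof is a truncated likelihood ratio, as in pseudo-calibration \citep{barak,brown}. The new step is to show that it is nonnegative up to an exponentially small error under every $K$-wise uniform distribution. \citet{lrs} approximate square roots by low-degree functions, whereas we approximate reciprocals.

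\section{Preliminaries}

\textbf{Notations.}
We write $\|\cdot\|$ for the Euclidean norm and for the spectral norm of the linear part of an affine map. Let $\gX$ be the closed unit ball of $\R^d$ and $\gZ=\gX\times\{0,1\}$. Transport on $\gZ$ uses the Euclidean distance between inputs and cannot change labels. A model is a Borel function $f:\gX\to\R$, and $\bar f$ is $f$ clipped to $[0,1]$. We use the margin loss
\[
L(f,(x,y))=|\bar f(x)-y|,
\]
which is the error of the classifier that predicts $1$ with probability $\bar f(x)$. The letters $C,C_0,C_1$ denote absolute constants.

\begin{defi}[Statistically robust loss, \citealp{liu}]
For $\varepsilon>0$ and $\gamma\ge0$,
\[
\gL_{\varepsilon,\gamma}(f,\gD)=\sup\big\{\E_{\gD'}[L(f,z)]:\ \Wass_1(\gD,\gD'')\le\varepsilon,\ \KL(\gD'',\gD')\le\gamma\ \text{ for some }\gD''\big\}.
\]
\end{defi}
The WDRO loss is $\gL_\varepsilon=\gL_{\varepsilon,0}$. By Pinsker's inequality, every $\ell$-Lipschitz model satisfies
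\begin{equation}
\label{eq:sound}
\gL_{\varepsilon,\gamma}(f,\gD)\le \E_\gD[L(f,z)]+\varepsilon\ell+\sqrt{\gamma/2}.
\end{equation}

\begin{defi}[Layered network]
A layered network with group size $b$ is a composition $f=W_H\circ\sigma_H\circ W_{H-1}\circ\cdots\circ\sigma_1\circ W_0$. Each $W_j$ is affine. Each $\sigma_j$ splits its coordinates into groups of at most $b$ and applies a $1$-Lipschitz self-map to each group. The \emph{size} is $d$ plus the number of hidden neurons, and the \emph{spectral bound} is $\ell(f)=\prod_j\|W_j\|$.
\end{defi}
ReLU networks have $b=1$. MaxMin networks, which sort pairs of coordinates, have $b=2$.

\begin{defi}[Decomposable kernel]
A function $M:S\times S'\to\R$ has rank at most $r$ if $M(x,x')=\sum_{i\le r}u_i(x)v_i(x')$ for some real functions $u_i,v_i$. It is \emph{$(N,r)$-decomposable} if it is a sum of $N$ nonnegative functions, each of rank at most $r$.
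\end{defi}
For $r=1$ this says that the nonnegative rank is at most $N$. Decomposability is preserved by transposition, by positive scaling, and by restriction to a product set.

\begin{defi}[$K$-wise uniformity]
Let $Q=\{\pm d^{-1/2}\}^d\subset\gX$, and let $\nu$ be uniform on $Q$. A distribution on $Q$ is \emph{$K$-wise uniform} if any $K$ coordinates have the same joint law as under $\nu$.
\end{defi}

\section{Certified WDRO}

Section~\ref{sec:cert} describes the certificates that we consider. Section~\ref{sec:univ} shows that the simplest of them loses no expressive power. Section~\ref{sec:barrier} shows that all of them can require very large size. Proofs are given in the Appendix.

\subsection{Certificates and their kernel description}
\label{sec:cert}

By (\ref{eq:sound}), the WDRO loss of a layered network is at most its \emph{certified loss}
\begin{equation}
\gC_\varepsilon(f,\gD)=\E_\gD[L(f,z)]+\varepsilon\,\ell(f).
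\end{equation}
Given a Lipschitz bound $\ell$, the \emph{certified accuracy} at radius $\varepsilon$ is the probability that $(2y-1)(f(x)-\frac12)>\varepsilon\ell$. Our lower bound covers two more general kinds of certificate.

\begin{defi}[Proofs and dual certificates]
A Lipschitz bound $\ell$ for $f$ has an \emph{$(N,r)$-proof} if $\ell^2\|x-x'\|^2-\|f(x)-f(x')\|^2$ is $(N,r)$-decomposable on $\gX\times\gX$.

An \emph{$(N,r)$-dual certificate} for $f$ consists of $\lambda\ge0$ and a Borel function $U:\gZ\to\R$ such that, for each label $y$,
\begin{equation}
\label{eq:dualcert}
U(x,y)+\lambda\|x-x'\|^2-L(f,(x',y))
\end{equation}
is $(N,r)$-decomposable on $\gX\times\gX$. Its \emph{value} on $\gD$ at radius $\varepsilon$ is $\lambda\varepsilon^2+\E_\gD[U]$.
\end{defi}
Integrating (\ref{eq:dualcert}) against a coupling shows that the value bounds the worst-case loss over the $\Wass_2$ ball of radius $\varepsilon$. This ball lies inside the $\Wass_1$ ball, so we are asking less of a dual certificate than (\ref{eq:sound}) provides.

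\begin{prop}[Standard certificates are decomposable]
\label{prop:examples}
\
\begin{enumerate}[i)]
\item The spectral bound of a layered network of size $N$ and group size $b$ has a $(2N,2b+2)$-proof.
\item A LipSDP bound with one multiplier per neuron, for a network of size $N$ with activation slopes in $[0,1]$, has a $(2N,4)$-proof. Skip connections and equilibrium layers are allowed.
\item Relax $\sup_{x'}\{L(f,(x',y))-\lambda\|x-x'\|^2\}$ to a conic program with $N$ cones of dimension at most $r$, whose feasible set does not depend on $x$. Then any dual feasible solutions, which may depend on $x$, make (\ref{eq:dualcert}) $(N,r)$-decomposable, with $U$ their objective value. A second-order cone of dimension $m$ counts as $m$ cones of dimension three.
\end{enumerate}
\end{prop}

\subsection{Universality of spectrally normalized networks}
\label{sec:univ}

The next theorem is a converse to Proposition~\ref{prop:examples}(i).

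\begin{theorem}[Universality]
\label{thm:universal}
Let $S\subset\R^d$ be a finite set of diameter at most $R$, let $F:S\to\R^{d'}$, and let $R,\alpha>0$. Suppose that $\|x-x'\|^2-\|F(x)-F(x')\|^2$ is $(N,1)$-decomposable on $S\times S$. Then there is a MaxMin network $f$, with $\|W_j\|\le1$ in every layer, such that $\|f(x)-F(x)\|\le\alpha$ on $S$. It has $H=\lceil NR^2/(8\alpha^2)\rceil$ hidden layers, each of width at most $2(H\max\{d,d'\}+N)$.

The hypothesis holds with $N=|S|$ whenever $F$ is $1$-Lipschitz. Consequently, on every compact subset of $\R^d$, these networks are uniformly dense in the $1$-Lipschitz maps into $\R^{d'}$.
\end{theorem}

\subsection{The certification barrier}
\label{sec:barrier}

By Kantorovich duality, $\Wass_2^2(\mu,\nu)$ is the largest value of $\E_\mu[\phi]-\E_\nu[\psi]$ over functions with $\|x-x'\|^2-\phi(x)+\psi(x')\ge0$. The following theorem bounds this value when the inequality has a short decomposition.

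\begin{theorem}[Bounded independence fools transport certificates]
\label{thm:transport}
Let $d\ge3$ and $1\le K\le d$, and let $\mu$ be a $K$-wise uniform distribution on $Q$ with support $A$. If $\|x-x'\|^2-\phi(x)+\psi(x')$ is $(N,r)$-decomposable on $A\times Q$, then
\begin{equation}
\label{eq:transport}
\E_\mu[\phi]-\E_\nu[\psi]\le C\left(\frac{r^3\ln^3(Nd)\,\ln^2 d}{K}\right)^{1/4}.
\end{equation}
\end{theorem}

The proof builds a signed coupling of $\mu$ and $\nu$ that has small transport cost and is almost nonnegative on every nonnegative kernel of low rank. A true coupling of small cost need not exist. Indeed, the uniform distribution on a suitable error-correcting code is $\Omega(d)$-wise uniform and at constant Wasserstein distance from $\nu$. Choosing a code with an efficient decoder gives our main result. Put
\begin{equation}
\delta_d(N,r)=C_1\left(\frac{r^3\ln^3(Nd)\,\ln^2 d}{d}\right)^{1/8}.
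\end{equation}

\begin{theorem}[Certification barrier]
\label{thm:barrier}
For infinitely many $d$ there is a distribution $\gD^\star$ on $Q\times\{0,1\}$, with equally likely labels, such that the following hold for all $\varepsilon>0$ and all $N,r\ge1$.
\begin{enumerate}[i)]
\item There is a $100$-Lipschitz ReLU network $f^\star$ of size $d^{O(1)}$ whose loss is zero with probability at least $1-2^{-d/60}$. In particular,
\[
\gL_\varepsilon(f^\star,\gD^\star)\le100\varepsilon+2^{-d/60}.
\]
\item If a Lipschitz bound $\ell$ for a model $f$ has an $(N,r)$-proof, then
\[
\E_{\gD^\star}[L(f,z)]\ge\tfrac12-\tfrac12\,\ell\,\delta_d(N,r),
\]
and the certified accuracy of $f$ at radius $\varepsilon$ is at most $\frac12+\delta_d(N,r)/(4\varepsilon)$.
\item If $\varepsilon\ge\delta_d(N,r)$, then every $(N,r)$-dual certificate for every model has value at least $1/2$ on $\gD^\star$.
\end{enumerate}
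\end{theorem}

The value $1/2$ is attained by a coin flip. For constant $r$, beating it by a constant at a constant radius therefore requires $\ln N=\Omega(d^{1/3}/\ln^{2/3}d)$. For polynomial $N$, the certified radius falls short of the radius achieved by $f^\star$ by a factor $d^{1/8-o(1)}$. The bound holds for every model, so it cannot be avoided by retraining or distilling $f^\star$ into a network that is easier to verify.

\begin{remark}[The SR-WDRO dual]
The proof of (iii) uses only that the losses of the two labels sum to at least $1$ at each input. The dual of \citet{liu} replaces $L$ by $\beta\ln\frac{\beta}{\eta-L}+(\gamma-1)\beta+\eta$. This is at least $L$, since $\ln t\ge1-1/t$. Hence (iii) also applies to relaxations of their dual with $p=2$, for every $\gamma$.
\end{remark}

\begin{remark}[Extension complexity]
Let $P$ be a polytope that contains the support of a $K$-wise uniform distribution and is a projection of a polyhedron with $N$ inequalities. Let $h_P$ be its support function. By linear programming duality, $h_P(x')-\langle x,x'\rangle$ is $(N,1)$-decomposable. Taking $\phi=0$ and $\psi=2h_P-2$ in Theorem~\ref{thm:transport} gives
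\[
\E_\nu[h_P]\ge1-C\big(\ln^3(Nd)\ln^2d\,/K\big)^{1/4}.
\]
Thus no small linear program certifies that a random word is far from a fixed binary linear code of large dual distance, even if the program is designed for that code.
\end{remark}

\section{Computationally Tractable Solution of the Empirical Problem}

We now show that the barrier is invisible on the training set. Let $\OPT_\varepsilon(\gD)=\inf_f\gL_\varepsilon(f,\gD)$, where the infimum is over all models.

\begin{algorithm}[ht]
\caption{Certified WDRO training}
\label{alg}
\textbf{Input}: Sample $\{(x_i,y_i)\}_{i=1}^n$, radius $\varepsilon$, accuracy $\alpha$.\\
\textbf{Output}: MaxMin network $\hat f$.
\begin{algorithmic}[1]
\STATE Minimize $\frac1n\sum_i|g_i-y_i|+\varepsilon\lambda$ over $g\in[0,1]^n$ and $\lambda\ge0$, subject to $|g_i-g_j|\le\lambda\|x_i-x_j\|$.
\STATE If $\lambda=0$, return the constant network $g_1$.
\STATE Apply the construction of Theorem~\ref{thm:universal} to $F(x_i)=g_i/\lambda$, with $N=n$, $R=2$ and accuracy $\alpha/\lambda$.
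\STATE Multiply the last layer by $\lambda$ and return the network.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Exactness of certified training]
\label{thm:exact}
For every distribution $\gD$ on $\gZ$, the infimum of $\gC_\varepsilon(f,\gD)$ over MaxMin networks equals $\OPT_\varepsilon(\gD)$. For every sample, Algorithm~\ref{alg} returns a network of size polynomial in $n,d,1/\varepsilon,1/\alpha$ such that
\[
\OPT_\varepsilon(\gD_n)\le\gL_\varepsilon(\hat f,\gD_n)\le\gC_\varepsilon(\hat f,\gD_n)\le\OPT_\varepsilon(\gD_n)+\alpha .
\]
\end{theorem}

Step 1 is a linear program, and Step 3 requires solving one linear system. Combining Theorems~\ref{thm:barrier} and~\ref{thm:exact} gives the following.

\begin{cor}[Unavoidable overfitting]
\label{cor:overfit}
Fix $0<\varepsilon<1/202$ and a group size $b$. Let $\gD_n$ be the empirical distribution of $n$ independent samples from $\gD^\star$.
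\begin{enumerate}[i)]
\item With probability at least $1-n2^{-d/60}$, Algorithm~\ref{alg} with $\alpha=\varepsilon$ returns a network of size polynomial in $n$ and $d$ with $\gC_\varepsilon(\hat f,\gD_n)\le101\varepsilon$. Hence $\gL_{\varepsilon,\gamma}(\hat f,\gD_n)\le101\varepsilon+\sqrt{\gamma/2}$.
\item For every sample, every layered network of group size $b$ and size at most $\exp(d^{1/3}/\ln d)$ with $\gC_\varepsilon(f,\gD_n)\le1$ satisfies $\E_{\gD^\star}[L(f,z)]\ge\frac12-o(1)$ as $d\to\infty$.
\end{enumerate}
\end{cor}

For $n\le\exp(d^{0.3})$ and large $d$, part (ii) applies to the network from part (i). It applies equally to networks obtained by reweighting, early stopping or data augmentation.

\begin{remark}[The certificate is the cause]
The architecture of $f^\star$ has polynomial pseudo-dimension \citep{bartlett}. Minimizing the training loss over its $100$-Lipschitz members therefore gives robust test loss at most $100\varepsilon+o(1)$ from polynomially many samples. The failure appears when the true Lipschitz constant is replaced by a bound with a short proof.
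\end{remark}

\section{Conclusions}

We have related the size of certified Lipschitz networks to nonnegative factorizations of a distance kernel. This shows that spectral normalization loses no expressive power and solves the empirical WDRO problem with polynomial size. It also shows that, on an explicit task with a small robust classifier, small networks certified by spectral norms, LipSDP or fixed conic relaxations with small cones certify nothing beyond chance on test data. Robust overfitting can thus be caused by the certificate alone.

\textbf{Limitations and future works.}
Our results concern the Euclidean metric. The hard task is synthetic, the bounds are asymptotic, and we do not claim that the exponents $1/3$ and $1/8$ are optimal. The lower bound concerns the margin loss and the certified accuracy, so a network may still classify correctly with a margin too small to certify. It does not cover large semidefinite blocks with input-dependent multipliers, or methods whose constraints depend on the input, such as bound propagation and branch and bound. Extending Lemma~\ref{lem:positive} to matrix-valued functions would be a natural route to general semidefinite relaxations.

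\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:examples}}

In this subsection, $\Delta u$ denotes the kernel $u(x)-u(x')$. For scalar functions $u,v$, the kernel $(\Delta u)^2$ has rank at most $3$, and $\Delta u\,\Delta v$ has rank at most $4$.

\begin{proof}
(i) Let $u(x)$ be the input of an affine layer with linear part $W$. Since $\|W\|^2I-W^\top W$ is positive semidefinite, $\|W\|^2\|\Delta u\|^2-\|W\Delta u\|^2$ is a sum of at most $\dim u$ squares of linear forms in $\Delta u$.

If instead $u(x)$ is the input of one activation group $\sigma$, then $\|\Delta u\|^2-\|\Delta\sigma(u)\|^2$ is nonnegative. As a function of $x$, it lies in the span of $1$, $\|u\|^2-\|\sigma(u)\|^2$ and the coordinates of $u$ and $\sigma(u)$. Its rank is therefore at most $2b+2$.

Multiply each of these kernels by the product of the squared norms of all later affine layers. The sum telescopes to $\ell(f)^2\|\Delta x\|^2-\|\Delta f\|^2$ and has at most $2N$ terms.

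(ii) Let $z_i=\sigma(a_i)$ be the neurons, where $a_i$ and $f$ are affine in $(x,z)$. LipSDP certifies the bound $\ell$ by finding $\lambda_i\ge0$ such that
\[
\ell^2\|\Delta x\|^2-\|\Delta f\|^2-2\sum_i\lambda_i\,\Delta z_i(\Delta a_i-\Delta z_i)
\]
is a positive semidefinite quadratic form in the $N$ variables $(\Delta x,\Delta z)$. This form is a sum of $N$ squares. Each kernel $\Delta z_i(\Delta a_i-\Delta z_i)$ has rank at most $4$, and it is nonnegative because the slopes lie in $[0,1]$.

(iii) Fix $y$. A relaxation assigns to each $x'$ a vector $w(x')$ of which $x'$, $\|x'\|^2$ and $L(f,(x',y))$ are affine functions. This vector satisfies fixed linear equations and fixed constraints $B_j(w)\in\mathcal K_j$, where $B_j$ is affine and $\mathcal K_j$ is a cone. A dual feasible solution of value $U(x,y)$ consists of multipliers $\xi_j(x)\in\mathcal K_j^*$ such that $U(x,y)$ minus the objective equals $\sum_j\langle\xi_j(x),B_j(w)\rangle$ whenever $w$ satisfies the equations. Substituting $w=w(x')$ gives the decomposition.

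For a second-order cone, write the pairing as $t\tau-\langle a,a'\rangle$ with $t\ge\|a\|$ and $\tau\ge\|a'\|$. It equals
\[
\big(t\tau-\|a\|\|a'\|\big)+\sum_{i<m}\big(\|a_{\le i}\|\|a'_{\le i}\|-\|a_{<i}\|\|a'_{<i}\|-a_ia'_i\big).
\]
Each term has rank at most $3$ and is nonnegative by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

We first turn the factorization into a fixed-point equation, and then unroll that equation into layers.

\begin{proof}
\emph{Step 1: a fixed-point equation.} Write
\[
M(x,x')=\|x-x'\|^2-\|F(x)-F(x')\|^2=\sum_{i=1}^Nu_i(x)v_i(x'),\qquad u_i,v_i\ge0 .
\]
Each term is at most $R^2$, so after rescaling we may assume $u_i,v_i\le R$. Since $M(x,x)=0$, we have $u_i(x)v_i(x)=0$. Put $a_i=(u_i-v_i)/\sqrt8$. Then $|a_i|=(u_i+v_i)/\sqrt8$ and $\|a(x)\|^2\le NR^2/8$. With absolute values taken coordinatewise, the symmetry of $M$ gives
\[
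\|a(x)-a(x')\|^2-\big\||a(x)|-|a(x')|\big\|^2=\frac12\sum_i\big(u_i(x)v_i(x')+v_i(x)u_i(x')\big)=M(x,x').
\]
Hence the map $(x,|a(x)|)\mapsto(F(x),a(x))$, for $x\in S$, preserves distances. It extends to an isometry between the affine hulls of the two sets. Composing with the orthogonal projection onto the first hull gives an affine map $O$ with $\|O\|\le1$ and
\begin{equation}
\label{eq:fixed}
O(x,|a(x)|)=(F(x),a(x))\qquad(x\in S).
\end{equation}

\emph{Step 2: unrolling.} Set $w_0=0$, and for $j=1,\dots,H$ define
\[
(F_j,\tilde w_j)=O(x,w_{j-1}),\qquad w_j=|\tilde w_j|,\qquad f(x)=\frac1H\sum_{j=1}^HF_j .
\]
For $x\in S$, comparison with (\ref{eq:fixed}) gives
\[
\|F_j-F(x)\|^2+\big\|w_j-|a(x)|\big\|^2\le\big\|w_{j-1}-|a(x)|\big\|^2 .
\]
Summing over $j$ and using convexity, we obtain $\|f(x)-F(x)\|^2\le\|a(x)\|^2/H\le\alpha^2$.

\emph{Step 3: layers of norm at most one.} After step $j$, store the vector
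\[
H^{-1/2}(F_1,\dots,F_j,\underbrace{x,\dots,x}_{H-j},w_j).
\]
The initial vector is an isometric image of $x$. Step $j$ applies $O$, with its bias scaled by $H^{-1/2}$, to the $j$th and last blocks. It leaves the other blocks unchanged and then takes absolute values in the last block. The output is $H^{-1/2}$ times the sum of the first $H$ blocks. All these affine maps have norm at most one.

A coordinate $t$ that should pass through an activation unchanged can be written as $|t+B|-B$, with $B$ large enough for all inputs in $S$. An absolute value is computed by applying $t\mapsto(t,-t)/\sqrt2$, sorting the pair in decreasing order, and applying $(t_1,t_2)\mapsto(t_1-t_2)/\sqrt2$. Both linear maps have norm one. Merging consecutive affine maps gives a MaxMin network of the stated shape that agrees with $f$ on $S$.

\emph{Step 4: density.} If $F$ is $1$-Lipschitz, then $M\ge0$, and $M(x,x')=\sum_{z\in S}\mathbf 1\{x=z\}M(z,x')$ is an $(|S|,1)$-decomposition. For a compact domain, take $S$ to be an $\alpha$-net. The network and $F$ are both $1$-Lipschitz, so they differ by at most $3\alpha$ on the whole domain.
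\end{proof}

\subsection{Proof of Theorem~\ref{thm:transport}}

Functions on $Q$ have the Fourier expansion $g=\sum_{S\subseteq[d]}\hat g(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}\operatorname{sign}(x_i)$. Let $\Pi_k$ be the projection onto degrees at most $k$, and let $\|\cdot\|_2$ be the norm of $L^2(\nu)$.

For $0<\eta\le1/2$, let $\nu_x$ be the law of $x$ after each coordinate is flipped independently with probability $\eta$. Put $Tv(x)=\E_{\nu_x}[v]$, so that $T\chi_S=(1-2\eta)^{|S|}\chi_S$. We write $x^J$ for $x$ with the coordinates in $J$ flipped, and set
\[
\partial_ig(x)=g(x^{\{i\}})-g(x),\qquad\partial_I=\prod_{i\in I}\partial_i .
\]
We use the Bonami inequality \citep[Theorem 9.21]{odonnell}: a polynomial $g$ of degree at most $j$ in independent uniform signs satisfies $\|g\|_{L^s}\le(s-1)^{j/2}\|g\|_{L^2}$ for $s\ge2$.

The first lemma shows that the reciprocal of a smoothed positive function is close to a low-degree polynomial. The required degree depends only polylogarithmically on how small the function can be.

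\begin{lemma}
\label{lem:reciprocal}
Let $v:Q\to[0,1]$, $s\ge2$, $t\ge e^{-s}$ and $g=1/(Tv+t)$. For every integer $m\ge1$,
\[
\|g-\Pi_mg\|_2\le\frac1t\exp\Big(1-\frac{\eta}{11}\sqrt{\frac ms}\Big).
\]
\end{lemma}

\begin{proof}
Let $h=Tv+t$ and $B=4\sqrt s/\eta$. We first show that for all $x$ and all $j\ge1$,
\begin{equation}
\label{eq:level}
\Big(\sum_{|J|=j}(\partial_Jh(x))^2\Big)^{1/2}\le B^jh(x).
\end{equation}
Fix $x$ and put $w_i=d\nu_{x^{\{i\}}}/d\nu_x-1$. This variable depends only on coordinate $i$, and its values are $\frac{\eta}{1-\eta}-1$ and $\frac{1-\eta}{\eta}-1$. Under $\nu_x$ the $w_i$ are therefore independent, centered and bounded in absolute value by $1/\eta$. Since $d\nu_{x^J}/d\nu_x=\prod_{i\in J}(1+w_i)$, we have
\[
\partial_Jh(x)=\E_{\nu_x}\Big[(v+t)\prod_{i\in J}w_i\Big].
\]
Let $\sum_{|J|=j}c_J^2=1$ and $G=\sum_Jc_J\prod_{i\in J}w_i$. Given $w$, draw independent signs $\xi_i$ with means $\eta w_i$. Unconditionally, these signs are independent and uniform, and $\eta^jG=\E[\sum_Jc_J\prod_{i\in J}\xi_i\mid w]$. The inequalities of Jensen and Bonami give $\|G\|_{L^s(\nu_x)}\le(\sqrt s/\eta)^j$. Also, since $h(x)\ge t\ge e^{-s}$,
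\[
\|v+t\|_{L^{s/(s-1)}(\nu_x)}\le h(x)^{1-1/s}(1+t)^{1/s}\le h(x)(2e^s)^{1/s}\le4h(x).
\]
H\"older's inequality gives $\sum_Jc_J\partial_Jh(x)\le4(\sqrt s/\eta)^jh(x)$, which proves (\ref{eq:level}).

Next, iterating $\partial_i(hg)(x)=h(x)\partial_ig(x)+\partial_ih(x)\,g(x^{\{i\}})$ yields
\[
\partial_I(hg)(x)=\sum_{J\subseteq I}\partial_Jh(x)\,(\partial_{I\setminus J}g)(x^J).
\]
As $hg=1$, for nonempty $I$ we get
\begin{equation}
\label{eq:leibniz}
\partial_Ig(x)=-\sum_{\emptyset\ne J\subseteq I}\frac{\partial_Jh(x)}{h(x)}\,(\partial_{I\setminus J}g)(x^J).
\end{equation}
Let $\beta_l=\max_x\big(\sum_{|I|=l}(\partial_Ig(x))^2\big)^{1/2}$, so that $\beta_0\le1/t$. For $1\le j\le l$, Cauchy--Schwarz and (\ref{eq:level}) give
\begin{align*}
\sum_{|I|=l}\Big(\sum_{J\subseteq I,\,|J|=j}\frac{\partial_Jh(x)}{h(x)}(\partial_{I\setminus J}g)(x^J)\Big)^2
&\le\binom lj\sum_{|J|=j}\Big(\frac{\partial_Jh(x)}{h(x)}\Big)^2\sum_{|I'|=l-j}(\partial_{I'}g(x^J))^2\\
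&\le\binom ljB^{2j}\beta_{l-j}^2 .
\end{align*}
By (\ref{eq:leibniz}) and the triangle inequality, $\beta_l\le\sum_{j=1}^l\binom lj^{1/2}B^j\beta_{l-j}$. Since $\sum_{j\ge1}2^{-j}/\sqrt{j!}\le1$, induction gives
\[
\beta_l\le t^{-1}\sqrt{l!}\,(2B)^l .
\]

Finally, $\partial_I\chi_S$ equals $(-2)^{|I|}\chi_S$ if $I\subseteq S$ and vanishes otherwise. By Parseval's identity, $4^l\sum_S\binom{|S|}{l}\hat g(S)^2\le\beta_l^2$. For $1\le l\le m$, the bounds $\binom ml\ge(m/l)^l$ and $l!\le l^l$ imply
\[
\|g-\Pi_mg\|_2^2\le t^{-2}\,(l^2B^2/m)^l .
\]
Take $l=\lfloor\sqrt m/(eB)\rfloor$. Then $\|g-\Pi_mg\|_2\le t^{-1}e^{-l}$, which also holds if $l=0$. The claim follows from $4e<11$.
\end{proof}

The second lemma transfers nonnegativity from the cube to any $K$-wise uniform distribution. If $p+t$ has an approximate inverse of low degree and moderate norm, then $p$ is rarely close to $-t$. This property depends only on low-order moments.

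\begin{lemma}
\label{lem:positive}
Let $d\ge3$, $s\ge5$ and $k=\lceil3s/\eta\rceil$. Let $\mu$ be $K$-wise uniform with $K\ge C_0s^3\eta^{-4}\ln^2d$, where $C_0=12000$. Then $K\ge2k$, and for every $v:Q\to[0,1]$ the polynomial $p=\Pi_kTv$ satisfies
\[
\E_\mu[\max\{-p,0\}]\le3e^{-s}.
\]
\end{lemma}

\begin{proof}
Put $m=\lceil77^2s^3\eta^{-4}\ln^2d\rceil$ and $\zeta=e^{-3s}$. We have $k\le4s/\eta$ and $2(k+m)\le K$. Every polynomial of degree at most $k+m$ therefore has the same $L^2$ norm under $\mu$ and $\nu$. We also have
\[
\|p\|_2\le1,\qquad\|p\|_\infty\le(d+1)^{k/2}\le d^k,\qquad\|p-Tv\|_2\le(1-2\eta)^k\le e^{-6s}.
\]

Fix $t\ge e^{-s}$, and let $g=1/(Tv+t)$ and $q=\Pi_mg$. Then $\|q\|_2\le1/t$ and
\[
(p+t)q-1=(p+t)(q-g)+(p-Tv)g .
\]
The choice of $m$ gives $\frac{\eta}{11}\sqrt{m/s}\ge7s\ln d/\eta\ge k\ln d+5s+2$. By Lemma~\ref{lem:reciprocal},
\[
\|(p+t)q-1\|_2\le2d^ke^s\exp\Big(1-\frac\eta{11}\sqrt{\frac ms}\Big)+e^{-5s}\le e^{-4s}+e^{-5s}\le\zeta .
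\]
The bounds on $q$ and on $(p+t)q-1$ hold in $L^2(\mu)$ as well. On the event $|p+t|\le\zeta t$ we have $1\le|(p+t)q-1|+\zeta t|q|$. Taking $L^2(\mu)$ norms gives
\begin{equation}
\label{eq:window}
\mu\big(|p+t|\le\zeta t\big)\le4\zeta^2\qquad\text{for every }t\ge e^{-s}.
\end{equation}

The interval $[e^{-s},e^s]$ is covered by at most $5s/\zeta$ intervals $[t,(1+\zeta)t]$ with $t\ge e^{-s}$. By (\ref{eq:window}), $\mu(e^{-s}\le-p\le e^s)\le20s\zeta$. Splitting the range of $-p$ at $e^{-s}$ and $e^s$, we conclude that
\[
\E_\mu[\max\{-p,0\}]\le e^{-s}+20s\zeta e^s+e^{-s}\E_\mu[p^2]\le3e^{-s},
\]
where we used $20s\le e^s$.
\end{proof}

We now define the signed coupling. For $M:A\times Q\to\R$, let
\[
\Lambda(M)=\E_{x\sim\mu}\big[\big(\Pi_kT\,M(x,\cdot)\big)(x)\big].
\]

\begin{lemma}
\label{lem:coupling}
Under the assumptions of Lemma~\ref{lem:positive}, the linear functional $\Lambda$ satisfies
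\[
\Lambda(\phi(x))=\E_\mu[\phi],\qquad\Lambda(\psi(x'))=\E_\nu[\psi],\qquad\Lambda(\|x-x'\|^2)=4\eta .
\]
Moreover, if $0\le M\le1$ has rank at most $r$, then for every $\tau\in(0,1]$,
\[
\Lambda(M)\ge-3(3/\tau)^re^{-s}-\tau\sqrt r .
\]
\end{lemma}

\begin{proof}
The first identity holds because $\Pi_kT$ fixes constants. The second holds because $\Pi_kT\psi$ has degree at most $K$ and constant term $\E_\nu[\psi]$. For the third, $\|x-x'\|^2=2-2\langle x,x'\rangle$ on $Q\times Q$, and $\Pi_kT$ multiplies linear functions by $1-2\eta$.

The rows $M(x,\cdot)$ lie in the sup-norm unit ball of a space $V$ of dimension at most $r$. By the volume bound, there are at most $(3/\tau)^r$ rows $v_1,v_2,\dots$ such that each row $M(x,\cdot)$ is within sup-distance $\tau$ of some $v_{j(x)}$. By Lemma~\ref{lem:positive},
\[
\E_\mu\big[(\Pi_kTv_{j(x)})(x)\big]\ge-\sum_j\E_\mu\big[\max\{-\Pi_kTv_j,0\}\big]\ge-3(3/\tau)^re^{-s}.
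\]
Let $(e_i)$ be an orthonormal basis of $V$ in $L^2(\nu)$. Write $M(x,\cdot)-v_{j(x)}=\sum_ic_i(x)e_i$, so that $\sum_ic_i(x)^2\le\tau^2$. The contribution of this remainder to $\Lambda(M)$ has absolute value at most
\[
\tau\Big(\sum_i\E_\mu[(\Pi_kTe_i)^2]\Big)^{1/2}=\tau\Big(\sum_i\|\Pi_kTe_i\|_2^2\Big)^{1/2}\le\tau\sqrt r,
\]
because $2k\le K$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:transport}.}
\begin{proof}
We first make the kernel bounded. Add a common constant to $\phi$ and $\psi$ so that $\min\psi=0$. Since the kernel is nonnegative and $\|x-x'\|^2\le4$, we then have $\phi\le4$. Put
\[
\phi'=\max\{\phi,0\},\qquad\psi'=\min\{\psi,4\},\qquad M'=\|x-x'\|^2-\phi'(x)+\psi'(x').
\]
Then $M'\le8$ and $\E_\mu[\phi]-\E_\nu[\psi]\le\E_\mu[\phi']-\E_\nu[\psi']\le4$. Partition $A\times Q$ into three product sets.
\begin{itemize}
\item On $\{\phi\ge0\}\times\{\psi\le4\}$, $M'$ is the original kernel.
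\item On $\{\phi<0\}\times Q$, it is $\|x-x'\|^2+\psi'(x')$.
\item On $\{\phi\ge0\}\times\{\psi>4\}$, it is $\|x-x'\|^2+(4-\phi(x))$.
\end{itemize}
On the cube, $\|x-x'\|^2=\frac4d\sum_i\mathbf 1\{x_i\ne x'_i\}$ is $(2d,1)$-decomposable. Hence $M'$ is a sum of $N+4d+2\le6Nd$ nonnegative kernels of rank at most $r$, each bounded by $8$.

Now choose
\[
s=20r\ln(Nd),\qquad\tau=(Nd)^{-8},\qquad\eta=\big(C_0s^3\ln^2d\,/K\big)^{1/4}.
\]
It suffices to show that $\E_\mu[\phi']-\E_\nu[\psi']\le8\eta$. This is clear if $\eta>1/2$. Otherwise Lemma~\ref{lem:coupling} applies, and $r\le s^3\le K\le d$. Since $Nd\ge3$, we have $3(3/\tau)^re^{-s}\le(Nd)^{-10r}\le\tau$. Therefore
\[
4\eta-\E_\mu[\phi']+\E_\nu[\psi']=\Lambda(M')\ge-48Nd\cdot2\sqrt d\,\tau\ge-1/d\ge-\eta,
\]
as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:barrier}}

We need a binary code that has linear dual distance and corrects a constant fraction of errors efficiently. Such codes are known \citep[see][]{shpilka}. We recall a construction to fix the constants.

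\begin{lemma}
\label{lem:code}
For infinitely many $d$ there are a set $A\subset Q$ and a Boolean circuit of size $d^{O(1)}$ mapping $Q$ to $A$ with the following properties. The uniform distribution on $A$ is $\lfloor d/36\rfloor$-wise uniform. If the input differs from some $a\in A$ in at most $d/42$ coordinates, the circuit returns $a$.
\end{lemma}

\begin{proof}
We use three published facts.
\begin{itemize}
\item Over $\mathbb F_{64}$ there is a sequence of curves, of genus $g\to\infty$, whose number of rational points is $(7+o(1))g$ \citep{gs}.
\item Evaluating the Riemann--Roch space of a divisor of degree $e$, where $2g-2<e<m$, at $m$ rational points outside its support gives a linear code of dual distance at least $e-2g+2$ \citep[Chapter 2]{stich}.
\item Given bases of finitely many Riemann--Roch spaces, this code can be decoded from $\lfloor(m-e-g-1)/2\rfloor$ errors with $O(m^3)$ field operations \citep{sv}.
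\end{itemize}
Take a large curve in the sequence, with $m+1$ rational points and $g\le m/6$. Let the divisor be $e=\lfloor m/2\rfloor$ times one point, and evaluate at the other points. The dual distance exceeds $m/6$, so any $\lfloor m/6\rfloor$ symbols of a uniform codeword are independent and uniform. For large $m$ the decoder corrects at least $m/7$ errors.

Write each symbol as six signs, so that $d=6m$. A set of $j$ signs meets at most $j$ symbols, which gives both constants. Hardwire the bases into the circuit. If decoding fails or does not produce a codeword, return a fixed codeword.
\end{proof}

Let $d$ be large and let $\mu$ be uniform on $A$. Define $\gD^\star$ by drawing a uniform label $y$, and then drawing $x\sim\mu$ if $y=0$ and $x\sim\nu$ if $y=1$. Choose $C_1$ so that the bound (\ref{eq:transport}), with $K=\lfloor d/36\rfloor$ and parameters $(N+2,\max\{r,4\})$, is at most $\delta^2$, where $\delta=\delta_d(N,r)$.

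\begin{proof}[Proof of (i)]
Define
\[
f^\star(x)=\min\Big\{1,\ \frac{100}{\sqrt d}\min_{a\in A}\|x-a\|_1\Big\}.
\]
This function is $100$-Lipschitz and vanishes on $A$. At a point of $Q$ it equals $1$ unless the Hamming distance to $A$ is less than $d/200$.

Let $V(j)$ be the size of a Hamming ball of radius $j$. The balls of radius $\lfloor d/42\rfloor$ around the points of $A$ are disjoint, and $V(j+1)\ge2V(j)$ for $j+1\le d/3$. For large $d$ it follows that
\[
\nu(f^\star<1)\le\frac{V(\lfloor d/200\rfloor)}{V(\lfloor d/42\rfloor)}\le2^{-d/60}.
\]
The bound on $\gL_\varepsilon$ now follows from (\ref{eq:sound}).

It remains to compute $f^\star$ exactly on $\R^d$ with a small ReLU network. Choose disjoint open intervals $I_1,\dots,I_{2d+1}$ inside $(-\frac1{2\sqrt d},\frac1{2\sqrt d})$. Let $\rho_j$ be the continuous function that equals $-d^{-1/2}$ to the left of $I_j$, equals $d^{-1/2}$ to its right, and is linear on $I_j$. Apply $\rho_j$ to every coordinate of $x$. Feed the result into a ReLU simulation of the decoding circuit, which is exact on inputs in $Q$, and call the output $a^{(j)}$. Then compute
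\[
f_j(x)=\min\Big\{1,\frac{100}{\sqrt d}\|x-a^{(j)}\|_1\Big\}.
\]

Call $j$ good if no coordinate of $x$ lies in $I_j$. At least $d+1$ indices are good. For a good $j$ we have $a^{(j)}\in A$, so $f^\star(x)\le f_j(x)\le1$. If $f^\star(x)<1$, let $a\in A$ be a nearest point in the $\ell_1$ norm. Each coordinate where the rounded input differs from $a$ contributes at least $1/(2\sqrt d)$ to $\|x-a\|_1<\sqrt d/100$. There are thus fewer than $d/50$ such coordinates, and $a^{(j)}=a$. In all cases, $f_j(x)=f^\star(x)$ for good $j$.

Hence $f^\star$ is the median of $f_1,\dots,f_{2d+1}$. A sorting network computes this median with $O(d^2)$ maxima and minima, each of which is a ReLU network of constant size.
\end{proof}

\begin{proof}[Proof of (ii)]
If $\ell=0$, then $f$ is constant and both claims are clear. Assume $\ell>0$. Let $\tilde f$ be $f$ clipped to an interval, and put $\omega=\E_\mu[\tilde f]-\E_\nu[\tilde f]$. Add to the $(N,r)$-proof the two nonnegative kernels
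\[
(f(x)-f(x'))^2-(\tilde f(x)-\tilde f(x'))^2\qquad\text{and}\qquad(\tilde f(x)-\tilde f(x')-\omega)^2,
\]
which have rank at most $4$. This shows that
\[
\|x-x'\|^2-\frac{2\omega\tilde f(x)-\omega^2}{\ell^2}+\frac{2\omega\tilde f(x')}{\ell^2}
\]
is $(N+2,\max\{r,4\})$-decomposable. Theorem~\ref{thm:transport} gives $\omega^2/\ell^2\le\delta^2$, so $|\omega|\le\ell\delta$.

For the interval $[0,1]$, we obtain $\E_{\gD^\star}[L(f,z)]=(1+\omega)/2\ge(1-\ell\delta)/2$. For the interval $[\frac12-\varepsilon\ell,\frac12+\varepsilon\ell]$, let $\pi$ be the certified accuracy. Then
\[
\varepsilon\ell(2\pi-1)\le\E_{\gD^\star}\big[(2y-1)(\tilde f(x)-\tfrac12)\big]=-\omega/2\le\ell\delta/2,
\]
so $\pi\le\frac12+\delta/(4\varepsilon)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Write $L_y(x)=L(f,(x,y))$. Setting $x'=x$ in (\ref{eq:dualcert}) gives $U(x,0)\ge L_0(x)$. For the label $1$, restrict (\ref{eq:dualcert}) to $x\in Q$ and $x'\in A$, and transpose. If $\lambda>0$, divide by $\lambda$ and apply Theorem~\ref{thm:transport} to obtain
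\[
\E_\mu[L_1]-\E_\nu[U(\cdot,1)]\le\lambda\delta^2 .
\]
For $\lambda=0$ the same inequality follows from nonnegativity. The value of the certificate is therefore at least
\[
\lambda\varepsilon^2+\tfrac12\E_\mu[L_0+L_1]-\tfrac12\lambda\delta^2\ge\tfrac12 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:overfit}}

We use strong duality for bounded measurable losses \citep{zhang}. In our notation, it states that for $\varepsilon>0$,
\[
\gL_\varepsilon(f,\gD)=\inf_{\lambda>0}\big\{\lambda\varepsilon+\E_\gD[\varphi^\lambda_y(x)]\big\},\qquad
\varphi^\lambda_y(x)=\sup_{x'\in\gX}\big\{L(f,(x',y))-\lambda\|x-x'\|\big\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Fix a model $f$ and $\lambda>0$, and let $g=\varphi_0^\lambda$. This function is $\lambda$-Lipschitz, and $\bar f\le g\le1$. Its losses satisfy
\[
L(g,(x,0))=\varphi_0^\lambda(x),\qquad L(g,(x,1))=1-g(x)\le1-\bar f(x)\le\varphi_1^\lambda(x).
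\]
By strong duality in one direction and (\ref{eq:sound}) in the other,
\begin{equation}
\label{eq:optlip}
\OPT_\varepsilon(\gD)=\inf_{g:\gX\to[0,1]}\big\{\E_\gD[L(g,z)]+\varepsilon\Lip(g)\big\}.
\end{equation}
By Theorem~\ref{thm:universal} and scaling, every Lipschitz $g$ is a uniform limit of MaxMin networks whose spectral bounds are at most $\Lip(g)$. Since $\gC_\varepsilon\ge\gL_\varepsilon$, the first claim follows.

For $\gD=\gD_n$, every Lipschitz $g$ in (\ref{eq:optlip}) gives a feasible point of the linear program. Its optimal value is thus at most $\OPT_\varepsilon(\gD_n)\le1/2$, and the optimal $\lambda$ is at most $1/(2\varepsilon)$. The returned network satisfies $\ell(\hat f)\le\lambda$ and $|\hat f(x_i)-g_i|\le\alpha$. Hence $\gC_\varepsilon(\hat f,\gD_n)\le\OPT_\varepsilon(\gD_n)+\alpha$. It has $H\le\lceil n/(8\alpha^2\varepsilon^2)\rceil$ hidden layers of width at most $2(Hd+n)$.
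\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:overfit}]
With probability at least $1-n2^{-d/60}$, the network $f^\star$ has zero loss on the whole sample. Then $\OPT_\varepsilon(\gD_n)\le100\varepsilon$, and (i) follows from Theorem~\ref{thm:exact} and (\ref{eq:sound}).

In (ii), the assumption $\gC_\varepsilon(f,\gD_n)\le1$ implies $\ell(f)\le1/\varepsilon$. By Proposition~\ref{prop:examples}(i), the bound $\ell(f)$ has a $(2N,2b+2)$-proof with $\ln N\le d^{1/3}/\ln d$. For fixed $b$ we have $\delta_d(2N,2b+2)=O((\ln d)^{-1/8})$, and Theorem~\ref{thm:barrier}(ii) completes the proof.
\end{proof}

\end{document}
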